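\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\heading}[1]{\medskip\noindent\textsc{#1}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\rs}{\mathbf{s}}
\newcommand{\rt}{\mathbf{t}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\notKey}{\mathsf{notKey}}
\newcommand{\frozen}{\mathsf{frozen}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\agree}{\mathsf{agree}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\Cpars}{\mathsf{Cparsimony}}
\newcommand{\Cforest}{\mathsf{Cforest}}

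\title{A Short Proof of the Characterization of Parsimonious Counting
for Self-Join-Free Conjunctive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a database that violates its primary keys, a counting query is answered by its least and greatest values over all repairs.
Roughly speaking, a conjunctive query admits \emph{parsimonious counting} if these two bounds can be found by counting the distinct answers to a projection of its body and to a consistent first-order rewriting of that projection.
Amezian El Khalfioui and Wijsen [ICDT 2023] proved that a self-join-free conjunctive query has this property if and only if it belongs to the syntactic class $\Cpars$.
We give a short, self-contained proof of their theorem.
It passes through an equivalent criterion that mentions neither attack graphs nor frozen variables.
The criterion is sufficient by one exchange lemma, which yields both bounds, and necessary by two small databases.
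The proof also shows that allowing a stronger rewriting language, such as stratified Datalog, adds no self-join-free query to the class.
\end{abstract}

\section{Introduction}\label{sec:intro}

A database that violates its primary keys can be repaired by keeping one tuple for each key value.
Different repairs may give different results for a counting query, and the \emph{range semantics} of~\cite{ABC01} reports the smallest and the largest.
There can be exponentially many repairs, so one would like to read these bounds off the inconsistent database itself.

For example, suppose that $R$ stores the customer of each order and $S$ the city of each customer, with primary keys underlined:
\begin{center}\small
\begin{tabular}[t]{c|cl}
$R$ & \underline{Order} & Customer\\\cline{2-3}
 & 1 & Ann\\
 & 2 & Ann\\
 & 2 & Bob\\
 & 3 & Bob\\
 & 3 & Eve
\end{tabular}
\qquad
\begin{tabular}[t]{c|ll}
$S$ & \underline{Customer} & City\\\cline{2-3}
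 & Ann & Paris\\
 & Bob & Paris\\
 & Eve & Rome
\end{tabular}
\end{center}
Let $q_0(z)=\exists x\exists y\,R(\underline{x},y)\land S(\underline{y},z)$, and count the pairs $(x,y)$ for each city~$z$.
Over the four repairs, the count for Paris ranges from $2$ to~$3$.
The upper bound is the number of distinct orders that join with Paris in the inconsistent database.
The lower bound is the number of orders that join with Paris in every repair, and a first-order query can select these orders.
This recipe is correct for $q_0$ on all databases, and one says that $q_0$ \emph{admits parsimonious counting on~$x$}.

Fuxman~\cite{Fuxman} showed that the recipe works for a class of queries called $\Cforest$.
Amezian El Khalfioui and Wijsen determined its exact scope among self-join-free queries.
Their class $\Cpars$, recalled in Section~\ref{sec:class}, is defined by conditions on the attack graph of the query and by the existence of a so-called id-set.

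\begin{theorem}[\cite{AW23}]\label{thm:main}
A self-join-free conjunctive query admits parsimonious counting if and only if it belongs to $\Cpars$.
\end{theorem}

The purpose of this paper is to give a simpler proof of Theorem~\ref{thm:main}.
Treat the free variables as constants.
For an atom $F$, let $U_F$ be the set of variables that are functionally determined by the empty set, using the primary keys of the atoms \emph{other than}~$F$.
We call a tuple $\vec{x}$ of bound variables a \emph{counting key} if it functionally determines all variables and if, for each atom $F$, every path in the query graph from a non-key variable of $F$ to $\vec{x}$ meets the key of $F$ or the set~$U_F$.
Theorem~\ref{thm:main} is immediate from the following statement.

\begin{theorem}\label{thm:three}
Let $q$ be a self-join-free conjunctive query, and $\vec{x}$ a possibly empty tuple of distinct bound variables of~$q$. The following are equivalent:
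\begin{enumerate}[label=(\alph*),nosep]
\item $q$ admits parsimonious counting on $\vec{x}$;
\item $\vec{x}$ is a counting key of $q$;
\item the attack graph of $q$ is acyclic and has no strong attack, and $\vec{x}$ is an id-set for $q$.
\end{enumerate}
\end{theorem}

The original proof uses about twenty lemmas.
It also imports the characterization of first-order rewritability by acyclic attack graphs, the transitivity of such graphs, the existence of repairs attaining the lower bound, and the uniqueness of the values of frozen variables~\cite{KW17,KW21}.
The proof below uses eight short lemmas and one proposition, and imports none of these results.
The savings have four sources.
\begin{itemize}
\item The frozen variables are exactly the variables that lie in every $U_F$ (Lemma~\ref{lem:frozen}). The uniqueness of their values then follows by changing a repair one fact at a time.
\item A single exchange lemma (Lemma~\ref{lem:exchange}) provides the repairs for both bounds.
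\item Each of the two conditions on a counting key is forced by one database. No first-order inexpressibility result is needed, because acyclicity follows from these conditions.
\item Attack graphs are needed only to translate between (b) and (c). The translation rests on one observation about derivations of functional dependencies (Lemma~\ref{lem:first}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and credits the ideas that we reuse.
Sections~\ref{sec:prelim} and~\ref{sec:pc} fix the definitions.
Section~\ref{sec:class} proves that (b) and (c) are equivalent, Section~\ref{sec:sound} that (b) implies (a), and Section~\ref{sec:complete} that (a) implies~(b).
Section~\ref{sec:cforest} recovers Fuxman's result, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

Repairs, consistent answers, and range semantics are due to Arenas, Bertossi, and Chomicki~\cite{ABC99,ABC01}.
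Fuxman and Miller~\cite{FM05} began the systematic study of first-order rewriting under primary keys, and Fuxman~\cite{Fuxman} introduced optimistic and pessimistic repairs to deal with aggregation.
Attack graphs were introduced by Wijsen~\cite{W12} and extended to all self-join-free conjunctive queries by Koutris and Wijsen~\cite{KW17}.

The closest work is~\cite{AW23}.
Its authors have since studied lower and upper bounds in a more expressive aggregate logic~\cite{AW24,AW26}; see also the thesis~\cite{Thesis}.
Our comparisons and lemma numbers refer to the arXiv version of~\cite{AW23}.
It contains the only proof of Theorem~\ref{thm:main} that we have examined, and we know of no shorter one.

Several of our arguments adapt known ones.
Lemma~\ref{lem:first} isolates a way of tracing a derivation backwards that appears in~\cite[Lemmas~A.3 and~D.2]{AW23}.
The formula in Lemma~\ref{lem:rewrite} is the usual atom-by-atom rewriting~\cite{FM05,KW17}.
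The statement of Lemma~\ref{lem:values} is known: in~\cite{AW23} it is extracted from the treatment of internal functional dependencies in~\cite{KW21}.
Two valuations are spliced along a connected set of variables in~\cite[Lemma~C.1]{AW23} for the upper bound, and in~\cite{W12,KW17} for unattacked atoms; Lemma~\ref{lem:exchange} is a form of this device that serves for both bounds.
The minimal-repair argument in Lemma~\ref{lem:extremal} follows~\cite{W12,KW17}, where repairs with a minimal answer set are called frugal.
In Section~\ref{sec:complete}, the database with two valuations is the textbook counterexample to a functional dependency~\cite{AHV}, also used in~\cite{AW23}.
The one with three valuations modifies a construction that handles one of the two cases of~\cite[Lemma~7.5]{AW23}.
Finally, sets of variables that determine all others are studied for a different purpose by Hannula~\cite{Hannula}, under the name closure generators.

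\section{Preliminaries}\label{sec:prelim}

Each relation name comes with a set of primary-key positions.
A \emph{database} is a finite set of facts.
Two facts are \emph{key-equal} if they have the same relation name and agree on its primary-key positions; they \emph{conflict} if they are key-equal and distinct.
The classes of key-equal facts of a database are its \emph{blocks}.
A database without conflicts is \emph{consistent}.
A \emph{repair} of $\db$ consists of exactly one fact from each block, so every consistent subset of $\db$ extends to a repair.
A \emph{consistent first-order rewriting} of a query is a first-order formula that, for every database and all values of the free variables, is true in the database exactly when the query is true in all its repairs.

\heading{Conjunctive Queries.}
Throughout, $q(\vec{z})=\exists\vec{w}\,(F_1\land\dots\land F_k)$, with $k\geq1$, is a \emph{self-join-free} conjunctive query: its atoms have distinct relation names.
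Atoms may contain constants and repeated variables.
Let $V$ be the set of bound variables that occur in the atoms.
For an atom $F$, let $\vars(F)$ be the set of \emph{bound} variables of $F$, let $\Key(F)$ contain those that occur at a primary-key position, and let $\notKey(F)=\vars(F)\setminus\Key(F)$.
In~\cite{AW23}, these sets also contain free variables, which are then declared to be determined by the empty set and omitted from the query graph.
Both conventions give the same attacks, frozen variables, and id-sets.
We use tuples of variables as sets when convenient.

\heading{Closures.}
A set $C\subseteq V$ is \emph{closed under} $F$ if $\Key(F)\subseteq C$ implies $\vars(F)\subseteq C$.
For $X\subseteq V$, let $\cl(X)$ be the least superset of $X$ closed under all atoms, and $\cl_F(X)$ the least superset closed under all atoms other than~$F$.
Thus $Y\subseteq\cl(X)$ is what~\cite{AW23} writes as $\mathcal{K}(q)\models X\to Y$.
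Define
\[
F^{+}=\cl_F(\Key(F))\qquad\text{and}\qquad U_F=\cl_F(\emptyset).
\]
Then
\begin{equation}\label{eq:incl}
\Key(F)\cup U_F\subseteq F^{+}\subseteq\cl(\Key(F)).
\end{equation}

\heading{Sequential Proofs.}
A \emph{sequential proof from $X$} is a sequence of atoms in which every key variable of every atom belongs to $X$ or occurs in an earlier atom.
It \emph{derives} the variables of $X$ and of its atoms, all of which lie in $\cl(X)$.
Appending new atoms for as long as possible gives a sequential proof that derives all of $\cl(X)$.
If $\cl(X)=V$, this proof lists every atom of $q$ exactly once.

\heading{Query Graph and Attack Graph.}
A \emph{path} (in the query graph) is a nonempty sequence of variables of $V$ in which consecutive variables occur together in some atom.
It \emph{avoids} $C$ if none of its variables, endpoints included, is in~$C$.
The set $C$ \emph{separates} $A$ from $B$ if no path from a variable of $A$ to a variable of $B$ avoids~$C$.

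An atom $F$ \emph{attacks a variable} $v$ if some path from $\notKey(F)$ to $v$ avoids $F^{+}$.
In that case $F$ also attacks every variable reachable from $v$ by a path avoiding~$F^{+}$.
It \emph{attacks an atom} $G\neq F$ if it attacks a variable of~$G$.
This attack is \emph{weak} if $\Key(G)\subseteq\cl(\Key(F))$, and \emph{strong} otherwise.
The attacks between atoms are the edges of the \emph{attack graph}.
Its \emph{components} are its weakly connected components.

\heading{Embeddings.}
The remaining notions depend on a tuple $\vec{c}$ of values for $\vec{z}$, which we leave implicit.
A \emph{valuation} $\theta$ maps $V$ to constants.
The fact $\theta(F)$ is obtained from $F$ by applying $\theta$ and substituting $\vec{c}$ for $\vec{z}$, and $\theta(q)=\{\theta(F_1),\dots,\theta(F_k)\}$.
If $\theta(q)\subseteq\db$, then $\theta$ is an \emph{embedding in}~$\db$.
Since $q$ is self-join-free, facts obtained from different atoms are never key-equal; in particular, $\theta(q)$ is consistent.
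For valuations $\theta$ and $\mu$, let $\agree(\theta,\mu)=\{v\in V\mid\theta(v)=\mu(v)\}$.
The facts $\theta(F)$ and $\mu(F)$ are key-equal exactly when this set includes $\Key(F)$, and equal exactly when it includes $\vars(F)$. Hence
\begin{equation}\label{eq:agree}
\theta(F)\text{ and }\mu(F)\text{ do not conflict}\iff\agree(\theta,\mu)\text{ is closed under }F.
\end{equation}

\section{Parsimonious Counting}\label{sec:pc}

Let $\cnt(\db)$ be the number of embeddings in $\db$.
Call $\db$ \emph{certain} (for $\vec{c}$) if each of its repairs has an embedding.
The pair $(\vec{c},[m,n])$ is a \emph{range-consistent answer} on $\db$ if $\db$ is certain, and $m$ and $n$ are the minimum and the maximum of $\cnt(\rr)$ over the repairs $\rr$ of~$\db$.

From now on, $\vec{x}$ is a possibly empty tuple of distinct bound variables, and $q'(\vec{z},\vec{x})$ is the query $q$ with the quantifiers on $\vec{x}$ removed.
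The answers and the consistent answers to $q'(\vec{c},\vec{x})$ are
\[
\ans(\db)=\{\theta(\vec{x})\mid\theta\text{ is an embedding in }\db\},
\qquad
\cons(\db)=\bigcap_{\rr\text{ repair of }\db}\ans(\rr).
\]

\begin{definition}[Parsimonious counting~\cite{AW23}]\label{def:pc}
The query $q$ \emph{admits parsimonious counting on $\vec{x}$} if
\begin{enumerate}[label=(\Alph*),nosep]
\item $q$ has a consistent first-order rewriting;
\item $q'$ has a consistent first-order rewriting; and
\item for all $\db$, $\vec{c}$, $m$, and $n$, the pair $(\vec{c},[m,n])$ is a range-consistent answer on $\db$ if and only if $m=|\cons(\db)|\geq1$ and $n=|\ans(\db)|$.
\end{enumerate}
It \emph{admits parsimonious counting} if it does so on some $\vec{x}$.
\end{definition}

In~\cite{AW23}, the number $m$ in~(C) is described as the number of tuples $\vec{d}$ for which the rewriting of $q'$ holds at $(\vec{c},\vec{d})$.
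By the definition of a rewriting, that number is $|\cons(\db)|$.

Every repair $\rr$ of $\db$ satisfies
\begin{equation}\label{eq:sandwich}
\cons(\db)\subseteq\ans(\rr)\subseteq\ans(\db).
\end{equation}
Following~\cite{Fuxman}, $\rr$ is \emph{pessimistic} if the first inclusion is an equality, and \emph{optimistic} if the second one is.
By~\eqref{eq:agree}, two embeddings in the same repair that agree on $\vec{x}$ also agree on $\cl(\vec{x})$. Therefore
\begin{equation}\label{eq:count}
\text{if }\cl(\vec{x})=V,\text{ then }\cnt(\rr)=|\ans(\rr)|\text{ for every repair }\rr.
\end{equation}

\section{The Class $\Cpars$ and Counting Keys}\label{sec:class}

We recall the class of~\cite{AW23} and then restate it in terms of counting keys.

\begin{definition}[The class $\Cpars$~\cite{AW23}]\label{def:class}
A variable $v\in V$ is \emph{frozen} if it is derived by a sequential proof from $\emptyset$ none of whose atoms attacks~$v$.
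The set of frozen variables is $\frozen(q)$.
The tuple $\vec{x}$ is an \emph{id-set} if
\begin{enumerate}[label=(I\arabic*),nosep]
\item each component of the attack graph contains an unattacked atom $F$ with $\Key(F)\subseteq\cl(\vec{x})$; and
\item for each atom $F$, the set $\Key(F)\cup\frozen(q)$ separates $\notKey(F)$ from $\vec{x}$.
\end{enumerate}
The query $q$ is in $\Cpars$ if it has an id-set and its attack graph is acyclic and has no strong attack.
\end{definition}

\begin{definition}[Counting key]\label{def:key}
The tuple $\vec{x}$ is a \emph{counting key} of $q$ if
\begin{enumerate}[nosep]
\item[(K)] $\cl(\vec{x})=V$; and
\item[(S)] for each atom $F$, the set $\Key(F)\cup U_F$ separates $\notKey(F)$ from $\vec{x}$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:key}
The following two queries are taken from~\cite{AW23}.
For $q_1(z)=\exists v\exists x\,R(\underline{z},v)\land S(\underline{v,x})$, condition~(K) forces $x\in\vec{x}$.
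Naming atoms by their relations, we have $\Key(R)=U_R=\emptyset$, so the path $\langle v,x\rangle$ violates~(S).
Thus $q_1$ has no counting key.
If we add the atom $T(\underline{z},v)$, then $U_R=U_S=U_T=\{v\}$, and $\langle x\rangle$ becomes a counting key.
\end{example}

\begin{proposition}\label{pro:syntax}
The tuple $\vec{x}$ is a counting key if and only if it is an id-set and the attack graph is acyclic and has no strong attack.
\end{proposition}

The proof uses the next lemma and two of its consequences.

\begin{lemma}\label{lem:first}
Let $\sigma$ be a sequential proof from $X$ that derives $v$, and let $C\subseteq V\setminus\{v\}$ separate $\{v\}$ from~$X$.
Then $\sigma$ contains an atom $G$ such that $C$ is not closed under $G$ and some path from $\notKey(G)$ to $v$ avoids~$C$.
\end{lemma}
\begin{proof}
Let $W$ be the set of variables reachable from $v$ by paths avoiding~$C$.
Then $v\in W$ and $W\cap X=\emptyset$, so $\sigma$ has a first atom $G$ that contains a variable $u\in W$.
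Each variable of $\Key(G)$ is in $X$ or in an earlier atom, and hence is not in~$W$.
On the other hand, $\vars(G)\setminus C\subseteq W$, since $G$ contains~$u$.
So $\Key(G)\subseteq C$, while $u\in\notKey(G)\setminus C$.
As $u\in W$, a path from $u$ to $v$ avoids~$C$.
\end{proof}

\begin{lemma}\label{lem:needed}
If $F$ attacks $v$ but no variable of $X$, then $F$ occurs in every sequential proof from $X$ that derives~$v$.
\end{lemma}
\begin{proof}
By hypothesis, $F^{+}$ does not contain $v$ and separates $\{v\}$ from~$X$.
Apply Lemma~\ref{lem:first} with $C=F^{+}$.
This set is closed under all atoms other than $F$, so the atom obtained is~$F$.
\end{proof}

\begin{lemma}\label{lem:frozen}
$\frozen(q)=\bigcap_F U_F$, where $F$ ranges over the atoms of $q$.
\end{lemma}
\begin{proof}
A variable that lies in every $U_F$ lies in $\cl(\emptyset)$ and, by~\eqref{eq:incl}, is attacked by no atom. So it is frozen.

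Conversely, let $v\notin U_F$, and let $\sigma$ be any sequential proof from $\emptyset$ that derives~$v$.
Apply Lemma~\ref{lem:first} with $X=\emptyset$ and $C=U_F$.
Again the atom obtained must be~$F$.
Thus $F$ occurs in $\sigma$, we have $\Key(F)\subseteq U_F$, and some path from $\notKey(F)$ to $v$ avoids~$U_F$.
The inclusion $\Key(F)\subseteq U_F$ gives $F^{+}=U_F$, so $F$ attacks~$v$.
Hence $v$ is not frozen.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:syntax}]
By Lemma~\ref{lem:frozen}, (I2) implies~(S).
So (S) holds on either side of the equivalence, and then, by~\eqref{eq:incl}, \emph{no atom attacks a variable of~$\vec{x}$}.
In particular, Lemma~\ref{lem:needed} applies with $X=\vec{x}$.

\smallskip\noindent\fbox{$\Longleftarrow$}
It remains to prove~(K).
Call an atom \emph{covered} if its key variables, and hence all its variables, are in $\cl(\vec{x})$.
Suppose that $F$ attacks~$G$.
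If $F$ is covered, then so is $G$, because the attack is weak.
If $G$ is covered, then $F$ attacks a variable of $\cl(\vec{x})$; by Lemma~\ref{lem:needed}, $F$ occurs in a sequential proof from $\vec{x}$, and so is covered.
By~(I1), each component contains a covered atom.
Therefore all atoms are covered.

\smallskip\noindent\fbox{$\Longrightarrow$}
By~(K), some sequential proof $\sigma$ from $\vec{x}$ lists every atom exactly once.
If $F$ attacks $G$, then $F$ precedes $G$ in $\sigma$, by Lemma~\ref{lem:needed} applied to the prefix of $\sigma$ that ends with~$G$.
So the attack graph is acyclic.
Each component then contains an unattacked atom, and (I1) follows from~(K).

Suppose that an attack from $F$ to $G$ is strong.
Let $C=\cl(\Key(F))$ and pick $v\in\Key(G)\setminus C$.
As $F^{+}\subseteq C$ and $F$ attacks a variable of $G$, it attacks~$v$.
Since $C$ is closed under all atoms, Lemma~\ref{lem:first} shows that some path from $v$ to $\vec{x}$ avoids $C$, and hence avoids~$F^{+}$.
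Then $F$ attacks a variable of $\vec{x}$, a contradiction.

For~(I2), take a path from $\notKey(F)$ to $\vec{x}$ that avoids $\Key(F)$.
By~(S), it meets $U_F\subseteq\cl(\emptyset)$.
Let $v$ be its last variable in $\cl(\emptyset)$, and take a sequential proof from $\emptyset$ that derives~$v$.
Every atom $G$ of this proof has $\Key(G)\subseteq\cl(\emptyset)$, and so $G^{+}\subseteq\cl(\emptyset)$.
If $G$ attacked $v$, the remainder of the path would extend the attack to a variable of~$\vec{x}$.
Hence $v$ is frozen.
\end{proof}

\section{$\Cpars$ Admits Parsimonious Counting}\label{sec:sound}

This section proves that (b) implies (a) in Theorem~\ref{thm:three}.

\begin{theorem}\label{thm:sound}
If $\vec{x}$ is a counting key of the self-join-free conjunctive query $q$, then $q$ admits parsimonious counting on~$\vec{x}$.
\end{theorem}

We begin with the rewriting, for which (K) suffices.

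\begin{lemma}\label{lem:rewrite}
If $\cl(\vec{x})=V$, then $q'$ has a consistent first-order rewriting.
\end{lemma}
\begin{proof}
Number the atoms so that $F_1,\dots,F_k$ is a sequential proof from~$\vec{x}$.
Let $X_i=\vec{x}\cup\vars(F_1)\cup\dots\cup\vars(F_i)$, and let $p_i$ be $F_{i+1}\land\dots\land F_k$ with the variables of $V\setminus X_i$ existentially quantified.
Thus $p_0=q'$.
We construct rewritings $\varphi_i$ of $p_i$ downwards from $\varphi_k=\mathsf{true}$.
Write $F_i=R(\underline{\vec{s}},\vec{t}\,)$, let $\vec{y}$ list $X_i\setminus X_{i-1}$, let $\vec{u}$ be fresh variables, and put
\[
\varphi_{i-1}\;=\;\bigl(\exists\vec{u}\,R(\underline{\vec{s}},\vec{u})\bigr)\land\forall\vec{u}\,\bigl(R(\underline{\vec{s}},\vec{u})\to\exists\vec{y}\,(\vec{u}=\vec{t}\land\varphi_i)\bigr).
\]
Values for $\vec{z}$ and $X_{i-1}$ fix the key~$\vec{s}$.
If there is no $R$-block with this key, then $\varphi_{i-1}$ is false and no repair satisfies~$p_{i-1}$.
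Otherwise, a repair satisfies $p_{i-1}$ exactly when its fact in this block matches $F_i$, for necessarily unique values of $\vec{y}$, and it satisfies $p_i$ for those values.
Since $R$ does not occur in $p_i$, the choice in this block is independent of the choices in the relations of~$p_i$.
So all repairs satisfy $p_{i-1}$ exactly when every fact of the block matches $F_i$ with values for which all repairs satisfy~$p_i$.
This is what $\varphi_{i-1}$ expresses.
\end{proof}

\begin{lemma}\label{lem:values}
If $\db$ is certain, then all embeddings in $\db$ agree on $\frozen(q)$.
\end{lemma}
\begin{proof}
First let $\theta$ and $\mu$ be embeddings in two repairs that differ in at most one block.
For some atom $F$, these repairs coincide on the relations of all atoms other than~$F$.
By~\eqref{eq:agree}, $\agree(\theta,\mu)$ is closed under those atoms.
So it includes $U_F$, and hence $\frozen(q)$ by Lemma~\ref{lem:frozen}.
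The general case follows: every embedding in $\db$ is an embedding in some repair, any two repairs are linked by a chain of single-block changes, and each repair on the chain has an embedding.
\end{proof}

For a repair $\rr$ of $\db$ and an embedding $\theta$ in $\db$, let $\rr[\theta]$ be the repair that contains $\theta(q)$ and coincides with $\rr$ on all blocks disjoint from $\theta(q)$.
The central lemma says that passing from $\rr$ to $\rr[\theta]$ loses no answer.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\vec{x}$ satisfy (I2), and let $\db$ be certain.
Then $\ans(\rr)\subseteq\ans(\rr[\theta])$ for every repair $\rr$ of $\db$ and every embedding $\theta$ in~$\db$.
\end{lemma}
\begin{proof}
Let $\mu$ be an embedding in $\rr$, and let $C=\agree(\theta,\mu)$.
Let $W$ be the set of variables from which some path avoiding $C$ leads to~$\vec{x}$.
Define the valuation $\nu$ to be $\mu$ on $W$ and $\theta$ elsewhere.
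Then $\nu$ agrees with $\mu$ on $W\cup C$, which includes~$\vec{x}$.
It therefore suffices to show that $\nu(F)\in\rr[\theta]$ for each atom~$F$.

If $F$ has no variable in $W$, then $\nu(F)=\theta(F)\in\rr[\theta]$.
Otherwise, pick $u\in\vars(F)\cap W$.
Then $\vars(F)\subseteq W\cup C$, so $\nu(F)=\mu(F)\in\rr$.
This fact remains in $\rr[\theta]$ unless it is key-equal to $\theta(F)$, that is, unless $\Key(F)\subseteq C$.
But in that case $u\in\notKey(F)$, and $C\supseteq\Key(F)\cup\frozen(q)$ by Lemma~\ref{lem:values}.
A path from $u$ to $\vec{x}$ avoiding $C$ would then contradict~(I2).
\end{proof}

\begin{lemma}\label{lem:extremal}
Let $\vec{x}$ satisfy (I2), and let $\db$ be certain.
Then $\db$ has an optimistic repair and a pessimistic repair.
\end{lemma}
\begin{proof}
Choose a repair $\rr$ for which $\ans(\rr)$ is maximal under inclusion.
For every embedding $\theta$ in $\db$, Lemma~\ref{lem:exchange} gives $\ans(\rr)=\ans(\rr[\theta])$, and this set contains $\theta(\vec{x})$.
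So $\rr$ is optimistic.

Next, let $M$ be minimal under inclusion among the answer sets of repairs.
We show that $M\subseteq\ans(\rt)$ for every repair $\rt$, so that any repair with answer set $M$ is pessimistic.
Among the repairs $\rs$ with $\ans(\rs)=M$, choose one that shares the most facts with~$\rt$.
Suppose that some embedding $\theta$ in $\rs$ uses a fact $\theta(F)\notin\rt$.
Let $\rs'$ be obtained from $\rs$ by replacing $\theta(F)$ with the fact of $\rt$ from the same block.
Then $\rs'[\theta]=\rs$, so $\ans(\rs')\subseteq M$ by Lemma~\ref{lem:exchange}, and $\ans(\rs')=M$ by minimality.
But $\rs'$ shares more facts with $\rt$ than $\rs$ does, a contradiction.
Hence every embedding in $\rs$ is an embedding in $\rt$, and $M\subseteq\ans(\rt)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sound}]
Lemma~\ref{lem:rewrite} gives a consistent first-order rewriting $\varphi(\vec{z},\vec{x})$ of $q'$, which is~(B).
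By Proposition~\ref{pro:syntax}, $\vec{x}$ satisfies~(I2).
Fix $\db$ and~$\vec{c}$.
If $\db$ is not certain, then there is no range-consistent answer for $\vec{c}$, and $\cons(\db)=\emptyset$.
If $\db$ is certain, then \eqref{eq:sandwich}, \eqref{eq:count}, and Lemma~\ref{lem:extremal} give
\[
1\leq\min_{\rr}\cnt(\rr)=|\cons(\db)|
\qquad\text{and}\qquad
\max_{\rr}\cnt(\rr)=|\ans(\db)|.
\]
This proves~(C).
It also shows that $\db$ is certain exactly when $\cons(\db)\neq\emptyset$.
So $\exists\vec{x}\,\varphi$ is a consistent first-order rewriting of $q$, which is~(A).
\end{proof}

\section{Completeness of $\Cpars$}\label{sec:complete}

We now prove that (a) implies (b) in Theorem~\ref{thm:three}. Only the last condition of Definition~\ref{def:pc} is used.

\begin{theorem}\label{thm:complete}
If the self-join-free conjunctive query $q$ and the tuple $\vec{x}$ satisfy condition (C) of Definition~\ref{def:pc}, then $\vec{x}$ is a counting key of~$q$.
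\end{theorem}

Fix an arbitrary~$\vec{c}$.

\begin{lemma}\label{lem:threerows}
If $\vec{x}$ violates (S), then some certain database has no optimistic repair.
\end{lemma}
\begin{proof}
Let $F$ be an atom and $\pi$ a path from $\notKey(F)$ to $\vec{x}$ that avoids $\Key(F)\cup U_F$.
Define three valuations by the table below, and let $\db=\theta_0(q)\cup\theta_1(q)\cup\theta_2(q)$.
\[
\begin{array}{c|ccc}
 & U_F & \Key(F)\setminus U_F & \text{all other variables}\\\hline
\theta_0 & 0 & 0 & 0\\
\theta_1 & 0 & 0 & 1\\
\theta_2 & 0 & 2 & 2
\end{array}
\]

We check with~\eqref{eq:agree} that $\db$ is certain.
If $\Key(F)\not\subseteq U_F$, then $U_F$ is closed under all atoms, including~$F$.
Since $\theta_2$ agrees with each other row exactly on $U_F$, no fact of $\theta_2(q)$ is in a conflict, and every repair includes $\theta_2(q)$.
If $\Key(F)\subseteq U_F$, then any two rows agree exactly on $U_F$, so only facts obtained from $F$ can conflict.
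Every repair then contains all the other facts and some $\theta_i(F)$, and so includes $\theta_i(q)$.

Now let $\nu$ be an embedding in $\db$ with $\nu(\vec{x})=\theta_i(\vec{x})$.
On the variables of any one atom, $\nu$ coincides with one of the rows, and the row $\theta_j$ maps every variable of $\pi$ to~$j$.
So $\nu$ gives consecutive variables of $\pi$ the same value.
That value is $i$ at the last variable of $\pi$, hence also at the first, and therefore $\nu(F)=\theta_i(F)$.
An optimistic repair has both $\theta_0(\vec{x})$ and $\theta_1(\vec{x})$ as answers, so it would contain both $\theta_0(F)$ and $\theta_1(F)$.
These facts conflict, because $\theta_0$ and $\theta_1$ agree on $\Key(F)$ and differ on the first variable of~$\pi$.
\end{proof}

\begin{example}
Take the query $q_0$ of Section~\ref{sec:intro}, with $\vec{x}=\langle x,y\rangle$ and $F=R(\underline{x},y)$.
The construction gives the facts $R(\underline{0},0)$, $R(\underline{0},1)$, $R(\underline{2},2)$, and $S(\underline{i},c)$ for $i=0,1,2$.
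The database has three answers, but each repair has two.
For the query $q_1$ of Example~\ref{ex:key}, with $\vec{x}=\langle x\rangle$ and $F=R(\underline{z},v)$, it gives $R(\underline{c},i)$ and $S(\underline{i,i})$ for $i=0,1,2$.
This database has three answers, but each repair has one.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\theta$ be $0$ everywhere, and let $\mu$ be $0$ on $\cl(\vec{x})$ and $1$ elsewhere.
By~\eqref{eq:agree}, the database $\db=\theta(q)\cup\mu(q)$ is consistent.
It is thus its own only repair, it is certain, and (C) gives $\cnt(\db)=|\ans(\db)|$.
So distinct embeddings in $\db$ differ on~$\vec{x}$.
As $\theta(\vec{x})=\mu(\vec{x})$, we get $\theta=\mu$, which is~(K).

By (C) and~\eqref{eq:count}, every certain database $\db$ now has a repair $\rr$ with $|\ans(\rr)|=\cnt(\rr)=|\ans(\db)|$.
By~\eqref{eq:sandwich}, this repair is optimistic.
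Lemma~\ref{lem:threerows} gives~(S).
\end{proof}

Proposition~\ref{pro:syntax} and Theorems~\ref{thm:sound} and~\ref{thm:complete} together prove Theorem~\ref{thm:three}, and with it Theorem~\ref{thm:main}.
They also answer a question from the conclusion of~\cite{AW23}, which asks what happens when the rewritings may be written in Datalog.

\begin{corollary}\label{cor:datalog}
For self-join-free conjunctive queries, condition (C) of Definition~\ref{def:pc} implies (A) and~(B).
Consequently, the self-join-free queries that admit parsimonious counting are still those of $\Cpars$ if first-order logic is replaced in (A) and (B) by any language that is at least as expressive, such as stratified Datalog.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:complete} and~\ref{thm:sound}, and note that (C) does not depend on the rewriting language.
\end{proof}

\section{Comparison with $\Cforest$}\label{sec:cforest}

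Counting keys also give a direct proof of Fuxman's result.
The \emph{Fuxman graph} of $q$ has an edge from an atom $F$ to an atom $G\neq F$ whenever $\notKey(F)\cap\vars(G)\neq\emptyset$.
A self-join-free query is in $\Cforest$ if this graph is a directed forest and $\Key(G)\subseteq\notKey(F)$ for each edge from $F$ to~$G$.

\begin{theorem}[\cite{Fuxman,AW23}]
$\Cforest\subsetneq\Cpars$. In particular, all queries of $\Cforest$ admit parsimonious counting.
\end{theorem}
\begin{proof}
Let $q\in\Cforest$, and let $\vec{x}$ list the key variables of the roots.
Listing parents before their children gives a sequential proof from $\vec{x}$, so (K) holds.
For~(S), let $\mathcal{T}$ consist of an atom $F$ and its descendants, and let $W=\bigcup_{G\in\mathcal{T}}\notKey(G)$.
An atom that contains a variable of $\notKey(G)$ is $G$ or a child of~$G$.
Hence $W\cap\vec{x}=\emptyset$, and every atom with a variable in $W$ belongs to~$\mathcal{T}$.
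Moreover, all variables of the atoms of $\mathcal{T}$ lie in $W\cup\Key(F)$.
A path that starts in $\notKey(F)$ and avoids $\Key(F)$ therefore stays in $W$ and cannot reach~$\vec{x}$.
So $\vec{x}$ is a counting key, and Theorem~\ref{thm:three} applies.

Strictness is witnessed, as in~\cite{AW23}, by $\exists x\exists y\,R(\underline{x},y)\land S(\underline{x},y,z)$.
This query has the counting key $\langle x\rangle$ and a cyclic Fuxman graph.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have reproved the theorem of Amezian El Khalfioui and Wijsen by showing that a self-join-free conjunctive query admits parsimonious counting exactly on its counting keys.
The proof reveals some redundancy on both sides of the theorem.
On the semantic side, first-order rewritability is automatic (Corollary~\ref{cor:datalog}).
On the syntactic side, acyclicity can be dropped from Definition~\ref{def:class}, because the first half of the proof of Proposition~\ref{pro:syntax} does not use it and the second half recovers it.

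Our argument does not address queries with self-joins, a case left open in~\cite{AW23}.
There the facts of a single embedding may conflict with one another, so that even the repair $\rr[\theta]$ need not exist.
It would also be interesting to know whether the exchange lemma can shorten the proofs for the more general aggregation queries of~\cite{AW24,AW26}.

\end{document}
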